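# Perfect Fit, Suboptimal Policy: The Exact Cost of Discarding Features in Stochastic Factor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study portfolio optimization with learned stochastic factors. Methods such as CARL compress the available features into factors, fit a stochastic differential equation, and let the policy see only the factors. We ask what this compression can cost when the fit is perfect, meaning that prices and factors have exactly the law of the model and no feature changes the drift of returns. For every concave utility, we show that the supremum of the values compatible with a perfect fit is the complete-market value under the minimal deflator. One additional scalar diffusion comes arbitrarily close to this supremum, although at each time its phase is independent of the whole history of prices and factors. For relative risk aversion $R\ge1$, the fitted policy earns at least the fraction $1/R$ of the optimal certainty-equivalent log return, and this fraction is sharp. For $R<1$, no positive fraction is guaranteed. Finally, when the discarded features shift the drift of the factor noise by at most $\varepsilon$, we bound the worst-case regret above and below at order $\varepsilon^2$.

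## 1. Introduction

We study when a learned factor model can replace the features it was learned from. In the neural stochastic factor model (NSFM) of Geng et al., a representation $X_t=\phi(Y_t)$ of the features $Y_t$ follows a parametric stochastic differential equation (SDE). Their CARL method rests on two results. The true representation minimizes a square loss for predicting returns (their Theorem 4.3), and an optimal policy uses the features only through that representation (their Theorem 4.1).

The second result assumes that all the noises in the SDE are Brownian motions for an observer who sees every feature. Model fitting checks less. The square loss tests the *return* noise against the features. A likelihood for prices and factors, or the autoregressive penalty in their Appendix J.2.3, tests the *factor* noise only against past prices and factors. This leads to our question.

> If the model passes all of these tests exactly, how much can an investor lose by discarding the remaining features?

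It is natural to guess that the loss is at most the value of knowing the unhedgeable factor noise in advance. This guess is false. A discarded feature can make the factor noise *tradable* without changing its joint law with prices. Our results are as follows.

- We construct a smooth diffusive feature with this property (Section 4).
- We identify the worst-case loss exactly, for every model and every concave utility (Theorem 5.1).
- For power utility, we find the sharp fraction of optimal performance that a perfect fit guarantees (Theorem 5.2).
- We show that testing the factor noise against all features controls the loss at a quadratic rate, which cannot be improved (Theorem 5.4).

In one Kim–Omberg model, foresight of the entire factor path is worth nothing, while our feature nearly doubles the long-run certainty-equivalent growth rate (Section 6).

The closest earlier results are examples in which market completeness is lost under a weak limit (Bayraktar et al., 2020) or under a smaller filtration (Kardaras & Ruf, 2020). We start from an arbitrary factor model, keep its law exactly, and solve the resulting extremal problem within finite-dimensional diffusions. Appendix A discusses these and other related works.

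## 2. Background

We first define the portfolio problem (Section 2.1) and then recall a complete-market benchmark (Section 2.2). We write $\mathcal E$ for the stochastic exponential.

### 2.1. Portfolio Optimization with Factors

On $[0,T]$, the prices $Z$ of $p$ assets and the factors $X$ follow

$$\frac{dZ_t}{Z_t}=\sigma(X_t)\big(\lambda(X_t)\,dt+dW_t\big),\qquad dX_t=b(X_t)\,dt+\kappa(X_t)\,dW_t+\kappa_\perp(X_t)\,dW^\perp_t. \tag{1}$$

Here $W$ and $W^\perp$ are independent Brownian motions of dimensions $p\ge1$ and $k\ge1$. Initial values are deterministic and the interest rate is zero. Write $\lambda_t=\lambda(X_t)$. We assume throughout that:

- equation (1) has a unique strong solution;
- $\sigma(X_t)$ is invertible and $\kappa_\perp(X_t)$ has rank $k$ for almost every $t$;
- $\Lambda:=\int_0^T|\lambda_t|^2dt$ is almost surely finite.

Then $(Z,X)$ and $(W,W^\perp)$ generate the same augmented filtration $\mathbb F$.

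This setting includes the model of Kim & Omberg (1996) with imperfect correlation, as well as stochastic volatility models. If $k=0$, as in the square-matrix version of Kim–Omberg in Geng et al., the market is already complete and the loss studied here is zero.

A policy is a predictable vector $A_t$ of wealth fractions with $\int_0^T|\sigma^\top A_t|^2dt<\infty$. Its wealth $S$ starts at $1$. Its performance is $\mathbb E\,u(S_T)$, where $u:(0,\infty)\to\mathbb R$ is concave and nondecreasing. We set this expectation to $-\infty$ if the negative part is not integrable.

### 2.2. The Minimal Deflator

Let $M=\mathcal E(-\int\lambda^\top dW)$. When $M$ is a martingale, it is the density of the minimal martingale measure of Föllmer & Schweizer (1991). By Itô's formula, wealth processes are exactly the processes

$$S=\mathcal E\Big(\int\alpha^\top dW\Big)\Big/M,\qquad \alpha=\sigma^\top A-\lambda. \tag{2}$$

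We therefore identify a policy with $\alpha$. If every claim could be bought at the price given by $M$, the value would be

$$V^\circ:=\sup\big\{\mathbb E\,u(F):\ F>0\text{ is }\mathcal F_T\text{-measurable and }\mathbb E[M_TF]\le1\big\}.$$

In model (1), claims exposed to $W^\perp$ cannot be replicated.

## 3. Perfectly Fitted Models

We define a perfect fit in Section 3.1 and give examples in Section 3.2.

### 3.1. Definition

An *environment* $\mathsf E$ is a probability space with a filtration $\mathbb G$ satisfying the usual conditions, adapted prices $Z$, adapted features $Y$, and factors $X=\phi(Y)$.

**Definition 3.1.** An environment is *perfectly fitted* by (1) if:

- **(F1)** $(Z,X)$ has the law of the solution of (1);
- **(F2)** the return noise $W$, recovered from $(Z,X)$, is a $\mathbb G$-Brownian motion.

Under (F1), no test based on prices and factors can distinguish the environment from the model. Condition (F2) says that $\sigma(X_t)\lambda(X_t)$ remains the drift of returns when all features are observed. It is the infinitesimal form of the requirement that no function of the feature history improves the prediction of returns.

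Let $V(\mathsf E)$ be the optimal value over $\mathbb G$-predictable policies. Let $V_{\rm fit}$ be the optimal value over $\mathbb F$-predictable policies. By (F1), $V_{\rm fit}$ is the same in every perfectly fitted environment, and it is the value computed from the fitted SDE.

### 3.2. Examples

**A correctly specified NSFM.** If $(W,W^\perp)$ is a $\mathbb G$-Brownian motion, the fit is perfect. This is the setting of Geng et al., whose sufficiency theorem we do not contradict.

**Clairvoyance.** Revealing the whole path of $W^\perp$ at time zero also gives a perfect fit, because $W^\perp$ is independent of $W$.

**A discrete analogue.** Let a feature $\xi$ and a return shock $w$ be independent fair signs, and let the next factor shock be $\xi w$. The two shocks are independent, and $\xi$ does not predict the return. Yet holding $\xi$ shares pays exactly the factor shock.

The last example does not transfer directly to (1). Setting $dW^\perp=\xi_t\,dW$ creates a nonzero covariation $\langle W,W^\perp\rangle$, which can be read from a single path and violates (F1). The next section gets around this obstacle.

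## 4. A Feature That Hedges the Factors

We construct the feature (Section 4.1), show that it leaves the fit perfect (Section 4.2), and explain how to trade on it (Section 4.3). The proofs are in Appendix B.

### 4.1. Construction

Fix $1\le r\le k$. Under a reference measure $\mathbb Q$, let $W,W^\perp,B'$ be independent Brownian motions, with $B'$ of dimension $r$. Let $U_0$ be independent of them and uniform on $[0,2\pi)^r$. Let $\mathbb G$ be the augmented filtration they generate, and let $(Z,X)$ solve (1).

Choose an $\mathbb F$-predictable $r\times k$ matrix process $O$ with $OO^\top=I_r$. It selects the Brownian motion $\widetilde W=\int O\,dW^\perp$ that we want to hedge. For an integer $n\ge1$, put $f(z)=\tanh(n\sin z)$ and define

$$dU^j_t=n^2\big(dW^1_t+f(U^j_t)\,d\widetilde W^j_t\big)+n\,dB'^j_t,\qquad j=1,\dots,r. \tag{3}$$

Applying scalar functions componentwise, set

$$h_t=n^2O_t^\top f'(U_t),\qquad D=\mathcal E\Big(\int h^\top dW^\perp\Big),\qquad d\mathbb P_n=D_T\,d\mathbb Q.$$

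The environment $\mathsf E_n$ has measure $\mathbb P_n$, features $Y=(X,U)$, and representation $\phi(x,z)=x$. By (3), prices and features generate $\mathbb G$.

Let $B=W^\perp-\int h\,dt$ and $\widetilde B=\int O\,dB$. Since $h$ is bounded, Girsanov's theorem shows that $(W,B,B')$ is a $(\mathbb P_n,\mathbb G)$-Brownian motion. Equation (3) becomes

$$dU^j_t=n^4(ff')(U^j_t)\,dt+n^2\big(dW^1_t+f(U^j_t)\,d\widetilde B^j_t\big)+n\,dB'^j_t. \tag{4}$$

Thus $U$ is a uniformly elliptic diffusion with smooth periodic coefficients. If $O$ is constant, $Y$ is a time-homogeneous diffusion.

### 4.2. Model Fitting

**Lemma 4.1.** Every $\mathsf E_n$ is perfectly fitted. Moreover, for every $t$, the phase $U_t \bmod 2\pi$ is uniform and independent of $\mathcal F_t$ under $\mathbb P_n$.

The reason is that $D_t$ is the Jacobian of the map $U_0\mapsto U_t$. This map is a diffeomorphism of the torus, so its Jacobian averages to one along every noise path.

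### 4.3. Hedging Policy

Define

$$\theta(z)=\frac{-2f(z)}{1+n^{-2}+f(z)^2},\qquad \epsilon_n=1-\frac1{2\pi}\int_0^{2\pi}\theta(z)^2dz.$$

The function $\theta$ is odd, periodic and bounded by one. Since $f^2\to1$ almost everywhere, $\epsilon_n\to0$.

**Lemma 4.2.** For every $j$ and $t$,

$$\Big\|\widetilde W^j_t-\int_0^t\theta(U^j_s)\,dW^1_s\Big\|_{L^2(\mathbb P_n)}\le\frac{\pi}{n^2}+\sqrt{t\epsilon_n}.$$

So $\widetilde W$ is exactly independent of $W$, and yet it is nearly a stochastic integral against $W^1$. The hedge switches rapidly between long and short positions, as directed by the feature.

## 5. Theoretical Analysis

We first find the exact worst case (Section 5.1) and then derive a sharp performance guarantee (Section 5.2). Section 5.3 shows how one further test limits the loss.

### 5.1. The Exact Worst Case

**Theorem 5.1.** For every model (1) and every utility $u$,

$$\sup\{V(\mathsf E):\mathsf E\text{ is perfectly fitted}\}=V^\circ,$$

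where both sides may be infinite. Moreover:

1. With $r=k$ and $O=I_k$, we have $V(\mathsf E_n)\to V^\circ$ for every $u$.
2. The supremum is unchanged if it is restricted to the environments of Section 4 with a single extra feature, $r=1$.

The proof is in Appendix C. The worst-case regret of the fitted policy is therefore $V^\circ-V_{\rm fit}$. In part 1, the feature dynamics depend on neither the market coefficients nor the utility. In part 2, the direction $O$ is chosen for the investor's problem. When $k=1$, one scalar feature serves all models and all investors.

### 5.2. A Sharp Performance Guarantee

Let $u(s)=s^\gamma/\gamma$ with $\gamma<1$ and $\gamma\ne0$, so that relative risk aversion is $1-\gamma$. Put $\Gamma=\gamma/(1-\gamma)$. We express each value as a certainty-equivalent log return, $C=\gamma^{-1}\log(\gamma V)$. For logarithmic utility we put $C=V$. This defines $C(\mathsf E)$, $C_{\rm fit}$ and $C^\circ$, all of which are nonnegative.

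**Theorem 5.2.** For power utility, $C^\circ=\Gamma^{-1}\log\mathbb E\,M_T^{-\Gamma}$. Further:

1. If $\gamma<0$, every perfectly fitted environment satisfies
$$C_{\rm fit}\ge\frac{C(\mathsf E)}{1-\gamma}.$$
No larger constant holds for all models and horizons, even among one-factor Kim–Omberg models with one extra feature.
2. For logarithmic utility, $C_{\rm fit}=C(\mathsf E)$ in every perfectly fitted environment.
3. If $0<\gamma<1$, there is a one-factor Kim–Omberg model with $C_{\rm fit}<\infty$ and $C(\mathsf E_n)\to\infty$.

The proof is in Appendix D. Geng et al. motivate CARL's performance objective by the limits of finite samples and local optimization. Theorem 5.2 supplies a reason that persists with infinite data and exact optimization: performance can depend on features that a perfect fit has no use for.

### 5.3. Testing the Factor Noise

Call a perfectly fitted environment *$\varepsilon$-predictable* if $W^\perp-\int h\,dt$ is a $\mathbb G$-local martingale for some $\mathbb G$-predictable $h$ with $|h|\le\varepsilon$. The process $h$ is the drift that a regression of the factor residuals on the full feature history would estimate. Let $\mathrm{Reg}(\varepsilon)$ be the supremum of $C(\mathsf E)-C_{\rm fit}$ over these environments.

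We use the usual first-order condition for the fitted problem (Karatzas et al., 1991), together with a moment bound.

**Assumption 5.3.** There are an $\mathbb F$-policy $\alpha^*$, with wealth $S^*$, and an $\mathbb F$-predictable process $\nu$ such that

$$L:=\frac{(S^*_T)^\gamma}{\mathbb E(S^*_T)^\gamma}=\mathcal E\Big(\int\alpha^{*\top}dW+\int\nu^\top dW^\perp\Big)_T.$$

With $\mathbb E^*[\,\cdot\,]=\mathbb E[L\,\cdot\,]$ and $N=\int_0^T|\nu_t|dt$, we have $\mathbb E^*e^{\delta N}<\infty$ for some $\delta>0$.

The process $\nu$ is the investor's exposure to unhedgeable risk.

**Theorem 5.4.** For power utility under Assumption 5.3, $\mathrm{Reg}(0)=0$ and

$$\frac{(\mathbb E^*N)^2}{2(1-\gamma)}\le\liminf_{\varepsilon\downarrow0}\frac{\mathrm{Reg}(\varepsilon)}{\varepsilon^2}\le\limsup_{\varepsilon\downarrow0}\frac{\mathrm{Reg}(\varepsilon)}{\varepsilon^2}\le\frac{\mathbb E^*[N^2]}{2(1-\gamma)}.$$

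Moreover, a perfect fit guarantees optimality if and only if $N=0$ almost surely.

The proof is in Appendix E. The two constants differ by $\mathrm{Var}^*(N)/(2(1-\gamma))$. We do not determine the exact constant when $N$ is random.

## 6. Examples

### 6.1. Comparison with Clairvoyance

**Proposition 6.1.** Suppose $\kappa=0$, and put $\Xi=\Lambda/(2(1-\gamma))$. For power utility, the clairvoyant environment $\mathsf E_{\rm cl}$ of Section 3.2 satisfies

$$C(\mathsf E_{\rm cl})=C_{\rm fit}=\frac1\gamma\log\mathbb E\,e^{\gamma\Xi},\qquad\text{whereas}\qquad C^\circ=\frac1\Gamma\log\mathbb E\,e^{\Gamma\Xi}.$$

The proof is in Appendix D. Since $\Gamma>\gamma$, Jensen's inequality gives $C^\circ>C_{\rm fit}$ whenever $\Lambda$ is random and $C_{\rm fit}$ is finite. Knowing all future drifts and volatilities is then worthless, while $U$ has strictly positive value for large $n$.

### 6.2. Kim–Omberg

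For $v>0$ and $|\rho|<1$, consider

$$\frac{dZ_t}{Z_t}=X_t\,dt+dW_t,\qquad dX_t=\mu X_t\,dt+v\big(\rho\,dW_t+\sqrt{1-\rho^2}\,dW^\perp_t\big),\qquad X_0=0. \tag{5}$$

Appendix E.3 verifies Assumption 5.3, with $N>0$, on every horizon where the model's Riccati equation has a solution. On those horizons the worst-case regret is positive for every $\gamma\neq0$ and every $|\rho|<1$.

For $\rho=0$ and $\gamma<0$, Appendix D gives

$$\lim_{T\to\infty}\frac{C^\circ}{C_{\rm fit}}=(1-\gamma)\,\frac{\mu+\sqrt{\mu^2+|\Gamma|(1+\Gamma)v^2}}{\mu+\sqrt{\mu^2+|\Gamma|v^2}}. \tag{6}$$

**Table 1: The ratio (6) at relative risk aversion 4**

| $\mu/v$ | $-1$ | $-1/4$ | $0$ | $1/4$ | $1$ | $\to\infty$ |
|---|---|---|---|---|---|---|
| Ratio | 1.11 | 1.54 | 2 | 2.61 | 3.60 | 4 |

## 7. Conclusion

A perfectly fitted factor model places the optimal value between the fitted value and the complete-market value under the minimal deflator. Neither bound can be improved. The gap comes from features that predict the factor noise, so model fitting should test that noise against all features.

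Our results use continuous, unconstrained and frictionless trading, and the nearly extremal features move quickly. The exact worst case under trading constraints, or for linear-quadratic control, remains open.

## References

Acciaio, B., Backhoff-Veraguas, J., and Zalashko, A. Causal optimal transport and its links to enlargement of filtrations and continuous-time stochastic optimization. *Stochastic Process. Appl.*, 2020.

Amendinger, J., Becherer, D., and Schweizer, M. A monetary value for initial information in portfolio optimization. *Finance Stoch.*, 2003.

Ankirchner, S., Dereich, S., and Imkeller, P. The Shannon information of filtrations and the additional logarithmic utility of insiders. *Ann. Probab.*, 2006.

Bayraktar, E., Dolinsky, Y., and Guo, J. Continuity of utility maximization under weak convergence. *Math. Financ. Econ.*, 2020. arXiv:1811.01420.

Beiglböck, M. and Lacker, D. Denseness of adapted processes among causal couplings. Preprint, 2018.

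Bensoussan, A., Lions, J.-L., and Papanicolaou, G. *Asymptotic Analysis for Periodic Structures*. North-Holland, 1978.

Föllmer, H. and Schweizer, M. Hedging of contingent claims under incomplete information. In *Applied Stochastic Analysis*, 1991.

Gelada, C., Kumar, S., Buckman, J., Nachum, O., and Bellemare, M. G. DeepMDP: Learning continuous latent space models for representation learning. *ICML*, 2019.

Geng, S., Nassif, H., Kuang, Z., Reppen, M., and Sircar, R. CARL: Control-augmented reinforcement learning for decision-making with stochastic factors. Manuscript.

Guasoni, P. and Robertson, S. Portfolios and risk premia for the long run. *Ann. Appl. Probab.*, 2012.

Karatzas, I., Lehoczky, J. P., Shreve, S. E., and Xu, G.-L. Martingale and duality methods for utility maximization in an incomplete market. *SIAM J. Control Optim.*, 1991.

Karatzas, I. and Shreve, S. E. *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer, 1991.

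Kardaras, C. and Ruf, J. Filtration shrinkage, the structure of deflators, and failure of market completeness. *Finance Stoch.*, 2020. arXiv:1912.04652.

Kim, T. S. and Omberg, E. Dynamic nonmyopic portfolio behavior. *Rev. Financ. Stud.*, 1996.

Larsen, K., Mostovyi, O., and Žitković, G. An expansion in the model space in the context of utility maximization. *Finance Stoch.*, 2018.

Li, L., Walsh, T. J., and Littman, M. L. Towards a unified theory of state abstraction for MDPs. *ISAIM*, 2006.

Pikovsky, I. and Karatzas, I. Anticipative portfolio optimization. *Adv. Appl. Probab.*, 1996.

Protter, P. *Stochastic Integration and Differential Equations*, 2nd ed. Springer, 2005.

Rásonyi, M., Schachermayer, W., and Warnung, R. Hiding a drift. *Ann. Probab.*, 2009.

Rogers, L. C. G. and Pitman, J. W. Markov functions. *Ann. Probab.*, 1981.

Tsirelson, B. S. An example of a stochastic differential equation having no strong solution. *Theory Probab. Appl.*, 1975.

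# Appendix

## A. Related Work

**Value of information.** The additional logarithmic utility from a larger filtration is determined by the drift it adds to returns (Pikovsky & Karatzas, 1996; Ankirchner et al., 2006). That drift is zero under (F2), so Theorem 5.2(2) is a known fact, included for comparison. Amendinger et al. (2003) value a given initial signal for general utilities, and Acciaio et al. (2020) bound the value of information by causal transport. We optimize over all information that leaves the return drift and the model's law unchanged.

**Completeness and filtrations.** Bayraktar et al. (2020, Example 3.3) use products of random signs to build complete binomial markets that converge weakly to an incomplete market. They show that the values need not converge to the limit market's value. Their approximating markets do not have the law of the limit. Kardaras & Ruf (2020) use the Lévy transform to exhibit complete markets that become incomplete in a smaller filtration. Fictitious completion by additional assets is a classical device (Karatzas et al., 1991), and the upper bound in Theorem 5.1 is a routine duality argument. Our contribution is the matching lower bound, which uses no additional assets and preserves the given law.

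**State abstraction.** A function of a Markov process can be Markov in its own filtration without being so in the full filtration (Rogers & Pitman, 1981). Guarantees for state abstraction typically control the latent transition given the full state (Li et al., 2006; Gelada et al., 2019). Theorem 5.1 quantifies the difference between these two conditions for portfolio problems.

**Techniques.** Masking a dependence by a uniform phase goes back to Tsirelson (1975). Related constructions appear in Rásonyi et al. (2009) and Beiglböck & Lacker (2018). Lemma 4.2 uses a corrector, as in periodic homogenization (Bensoussan et al., 1978). The measure behind $\mathbb E^*$ and the Hölder bound in Lemma D.1 are standard; see Guasoni & Robertson (2012). Larsen et al. (2018) derive second-order expansions for perturbations of the return drift, which we hold fixed.

## B. Extended Results for Section 4

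### B.1. Proof of Lemma 4.1

We use the following standard result (Protter, 2005, Theorem V.39). A Brownian SDE with smooth coefficients and bounded derivatives has a version that is continuously differentiable in its initial value, and the derivative solves the linearized equation.

Let $\mathbb H$ be the augmented filtration of $(W,W^\perp,B')$. Let $\Phi^j_t(z)$ be the solution of the $j$th equation in (3) started at $z$. It is $\mathbb H$-adapted, and

$$\partial_z\Phi^j_t(z)=\mathcal E\Big(n^2\int f'(\Phi^j_s(z))\,d\widetilde W^j_s\Big)_t>0.$$

Periodicity and pathwise uniqueness give $\Phi^j_t(z+2\pi)=\Phi^j_t(z)+2\pi$.

Under $\mathbb Q$, the initial value $U_0$ is independent of $\mathcal H_T$, so $U^j_t=\Phi^j_t(U^j_0)$. The components of $\widetilde W$ are orthogonal, and hence

$$D_t=\prod_{j=1}^r\partial_z\Phi^j_t(U^j_0).$$

Let $g$ be a bounded measurable function on the torus, with average $\bar g$. A change of variables in each coordinate gives

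$$\mathbb E_{\mathbb Q}[D_tg(U_t)\mid\mathcal H_T]=\frac1{(2\pi)^r}\int_{[0,2\pi)^r}g(\Phi_t(z))\prod_j\partial_z\Phi^j_t(z_j)\,dz=\bar g.$$

Therefore, for every bounded $\mathcal H_t$-measurable $\xi$,

$$\mathbb E_{\mathbb P_n}[\xi\,g(U_t)]=\bar g\;\mathbb E_{\mathbb Q}\,\xi.$$

Taking $g=1$ and $t=T$ shows that $\mathbb P_n=\mathbb Q$ on $\mathcal F_T$, which proves (F1). General $g$ gives uniformity and independence. Condition (F2) was established in Section 4.1. ∎

### B.2. Proof of Lemma 4.2

Put $q=1+n^{-2}+f^2$, so that $q\theta=-2f$. By (4), the generator of $U^j$ is $g\mapsto\frac{n^4}2(qg')'$.

Since $\theta$ has mean zero, it has a periodic antiderivative $\chi$. The generator maps $\chi$ to $-n^4f'$. With all functions evaluated at $U^j$, Itô's formula gives

$$n^{-2}d\chi=-n^2f'\,dt+\theta\,\big(dW^1+f\,d\widetilde B^j+n^{-1}dB'^j\big).$$

Adding $d\widetilde W^j=d\widetilde B^j+n^2f'\,dt$ cancels the drift:

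$$d\widetilde W^j-\theta\,dW^1=-n^{-2}d\chi+(1+f\theta)\,d\widetilde B^j+n^{-1}\theta\,dB'^j.$$

The last two terms have quadratic variation rate

$$(1+f\theta)^2+n^{-2}\theta^2=1+\theta(2f+q\theta)-\theta^2=1-\theta^2.$$

By Lemma 4.1, this rate has expectation $\epsilon_n$. Finally, $\chi$ is $1$-Lipschitz and $2\pi$-periodic, so its oscillation is at most $\pi$. The triangle inequality finishes the proof. ∎

## C. Extended Results for Theorem 5.1

### C.1. Technical Lemmas

We write $\xi_n\to0$ if $\mathbb P_n(|\xi_n|>\delta)\to0$ for every $\delta>0$. By Lemma 4.1, the law of a fixed $\mathcal F_T$-measurable variable does not depend on $n$.

**Lemma C.1 (Averaging).** Let $g_n$ be measurable functions on the torus with $|g_n|\le1$ and averages $\bar g_n\to0$. If $\psi$ is $\mathbb F$-predictable and $\int_0^T|\psi_t|dt<\infty$ almost surely, then $\int_0^T\psi_tg_n(U_t)dt\to0$.

*Proof.* By (4), the generator of $U$ on the torus is

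$$\frac{n^4}2\Big(\sum_j\partial_j\Big)^2+\frac{n^4}2\sum_j\partial_j\big(f(z_j)^2\partial_j\big)+\frac{n^2}2\Delta.$$

Each term is symmetric and nonpositive for the uniform measure. The last term gives a spectral gap of at least $n^2/2$. Since $U_0$ is uniform,

$$|\mathrm{Cov}(g_n(U_s),g_n(U_t))|\le e^{-n^2|t-s|/2}.$$

Hence the integral of $g_n(U)$ over any subinterval of $[0,T]$ has $L^2$ norm at most $T|\bar g_n|+2\sqrt T/n$.

Let $\psi^\ell$ be obtained by averaging $\psi$ over each of $\ell$ equal subintervals. Its finitely many values have laws independent of $n$, so the claim holds for $\psi^\ell$. Replacing $\psi$ by $\psi^\ell$ changes the integral by at most $\int_0^T|\psi-\psi^\ell|dt$. This variable is $\mathcal F_T$-measurable and tends to zero almost surely as $\ell\to\infty$. ∎

**Lemma C.2 (Integrals).** If $\eta$ is $\mathbb F$-predictable, $\mathbb R^r$-valued and $\int_0^T|\eta_t|^2dt<\infty$ almost surely, then

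$$\int_0^T\eta^\top\theta(U)\,dW^1-\int_0^T\eta^\top d\widetilde W\to0.$$

*Proof.* For bounded elementary $\eta$ on a deterministic partition, this follows from Lemma 4.2. In general, choose such processes $\eta^\ell$ with $d_\ell:=\int_0^T|\eta-\eta^\ell|^2dt\to0$ in probability.

Under $\mathbb P_n$, the process $\int(\eta-\eta^\ell)^\top\theta(U)dW^1$ is a $\mathbb G$-local martingale with bracket at most $rd_\ell$. The process $\int(\eta-\eta^\ell)^\top d\widetilde W$ is an $\mathbb F$-local martingale with terminal bracket $d_\ell$. Every continuous local martingale $I$ started at zero satisfies

$$\mathbb P(|I_T|>\delta)\le c/\delta^2+\mathbb P(\langle I\rangle_T>c),\qquad c,\delta>0.$$

Both remainders therefore vanish in probability as $\ell\to\infty$, uniformly in $n$. ∎

Now let $F>0$ be $\mathcal F_T$-measurable with $\mathbb E[M_TF]=1$. Martingale representation in $\mathbb F$ gives predictable, pathwise square-integrable processes $\alpha,\beta$ such that

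$$M_TF=\mathcal E\Big(\int\alpha^\top dW+\int\beta^\top dW^\perp\Big)_T. \tag{7}$$

**Lemma C.3 (Replication).** Suppose $\beta=O^\top\eta$ for an $\mathbb F$-predictable $\eta$. Let $S^n$ be the wealth of the policy $\alpha+(\eta^\top\theta(U))e_1$ in $\mathsf E_n$. Then $\log(S^n_T/F)\to0$.

*Proof.* Write $\vartheta=\theta(U)$. Since $|\beta|=|\eta|$, equations (2) and (7) give

$$\log\frac{S^n_T}F=\Big[\int_0^T\eta^\top\vartheta\,dW^1-\int_0^T\eta^\top d\widetilde W\Big]-\int_0^T\alpha^1\eta^\top\vartheta\,dt-\frac12\int_0^T\eta^\top(\vartheta\vartheta^\top-I_r)\eta\,dt.$$

The bracketed term vanishes by Lemma C.2. The functions $\theta(z_i)$, and $\theta(z_i)\theta(z_j)$ for $i\ne j$, have average zero. The function $\theta(z_i)^2-1$ has average $-\epsilon_n$. All are bounded by one, so Lemma C.1 applies to the remaining terms. ∎

### C.2. Proof of Theorem 5.1

**Upper bound.** Take a wealth process $S$ in a perfectly fitted environment, with $\mathbb E\,u(S_T)>-\infty$. By (2) and (F2), $MS$ is a positive $\mathbb G$-local martingale, so $\mathbb E[M_TS_T]\le1$.

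The variable $F=\mathbb E[S_T\mid\mathcal F_T]$ then satisfies $\mathbb E[M_TF]\le1$ and is finite and positive. Conditional Jensen's inequality gives $\mathbb E\,u(S_T)\le\mathbb E\,u(F)\le V^\circ$.

**Lower bound.** Take a claim $F$ in the definition of $V^\circ$ with $\mathbb E\,u(F)>-\infty$. Scaling it up, we may assume $\mathbb E[M_TF]=1$. Let $\beta$ be as in (7).

- For part 1, take $O=I_k$ and $\eta=\beta$.
- For part 2, take $r=1$, $\eta=|\beta|$ and $O=\beta^\top/|\beta|$, with $O=e_1^\top$ where $\beta=0$.

By Lemma C.3, $S^n_T$ converges in law to $F$. For $\delta\in(0,1)$, the process $\delta+(1-\delta)S^n$ is also a wealth process, obtained by keeping $\delta$ in cash. The function $s\mapsto u(\delta+(1-\delta)s)$ is continuous and bounded below on $[0,\infty)$. The portmanteau theorem and concavity give

$$\liminf_nV(\mathsf E_n)\ge\mathbb E\,u\big(\delta+(1-\delta)F\big)\ge\delta u(1)+(1-\delta)\,\mathbb E\,u(F).$$

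Let $\delta\downarrow0$ and take the supremum over $F$. In part 1 the environments do not depend on $F$, so $V(\mathsf E_n)\to V^\circ$. ∎

## D. Extended Results for Theorem 5.2 and Proposition 6.1

### D.1. Technical Lemmas

We use the identities $1+\Gamma=1/(1-\gamma)$ and $\gamma(1+\Gamma)=\Gamma$. The three lemmas below are classical.

**Lemma D.1.** If $G,F>0$ and $\mathbb E[GF]\le1$, then $\gamma^{-1}\log\mathbb EF^\gamma\le\Gamma^{-1}\log\mathbb EG^{-\Gamma}$.

*Proof.* For $\gamma>0$, apply Hölder's inequality to $F^\gamma=(GF)^\gamma(G^{-\Gamma})^{1-\gamma}$. For $\gamma<0$, we have $-1<\Gamma<0$. Apply it to $G^{-\Gamma}=(GF)^{-\Gamma}(F^\gamma)^{1+\Gamma}$, take logarithms, and divide by $\Gamma$. ∎

**Lemma D.2.** The wealth of the myopic policy $\alpha=\Gamma\lambda$ satisfies $S_T^\gamma=M_T^{-\Gamma}e^{-\Gamma^2\Lambda/2}$.

*Proof.* By (2), $\log S_T=(1+\Gamma)\int_0^T\lambda^\top dW+\frac12(1-\Gamma^2)\Lambda$. Multiply by $\gamma$. ∎

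We also use Beneš's criterion (Karatzas & Shreve, 1991, Corollary 3.5.16). A Brownian stochastic exponential is a martingale on $[0,T]$ if its integrand is bounded by a constant times one plus the running maximum of the norm of the Brownian motion. This covers bounded deterministic multiples of $X$ in (5).

**Lemma D.3.** In (5) with $\rho=0$, let $y_w$ solve

$$y''-2\mu y'+wv^2y=0,\qquad y(0)=1,\quad y'(0)=0.$$

If $y_w>0$ on $[0,T]$, then $\mathbb Ee^{w\Lambda/2}=y_w(T)^{-1/2}$. Otherwise the expectation is infinite.

*Proof.* Suppose $y_w>0$ on $[0,T]$, and put $g(t)=-y_w'(T-t)/(v^2y_w(T-t))$. Then $g'+2\mu g+v^2g^2+w=0$ and $g(T)=0$. Applying Itô's formula to $gX^2/2$ gives

$$\mathcal E\Big(\int vgX\,dW^\perp\Big)_T=y_w(T)^{1/2}e^{w\Lambda/2}.$$

The left side has expectation one by Beneš's criterion. A zero of $y_w$ can occur only for $w>0$. In that case the expectation is nondecreasing in $T$ and diverges at the first zero. ∎

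### D.2. The Complete-Market Value

Lemma D.1 gives $C^\circ\le\Gamma^{-1}\log\mathbb EM_T^{-\Gamma}$. If the expectation is finite, the claim $F=M_T^{-1-\Gamma}/\mathbb EM_T^{-\Gamma}$ attains the bound.

If it is infinite, then $\gamma>0$. Put $G_\ell=\min(M_T^{-\Gamma},\ell)$ and $F_\ell=G_\ell/(M_T\,\mathbb EG_\ell)$. Then $\mathbb E[M_TF_\ell]=1$ and $\mathbb EF_\ell^\gamma\ge(\mathbb EG_\ell)^{1-\gamma}\to\infty$. This proves the formula for $C^\circ$.

### D.3. Proof of Proposition 6.1

When $\kappa=0$, the process $\lambda$ is a function of $W^\perp$. Given $W^\perp$, the variable $\int_0^T\lambda^\top dW$ is therefore centered Gaussian with variance $\Lambda$. Hence

$$\mathbb E[M_T^{-\Gamma}\mid W^\perp]=e^{\Gamma(1+\Gamma)\Lambda/2}=e^{\Gamma\Xi},$$

which gives the formula for $C^\circ$.

In $\mathsf E_{\rm cl}$, every wealth process satisfies $\mathbb E[M_TS_T\mid W^\perp]\le1$. The conditional form of Lemma D.1 gives

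$$\gamma^{-1}\mathbb E[S_T^\gamma\mid W^\perp]\le\gamma^{-1}e^{\gamma\Xi}.$$

By Lemma D.2, the myopic policy attains equality. This policy is $\mathbb F$-predictable, so $C(\mathsf E_{\rm cl})=C_{\rm fit}=\gamma^{-1}\log\mathbb Ee^{\gamma\Xi}$. ∎

### D.4. Proof of Theorem 5.2

**Part 1.** By Lemma D.2, the myopic wealth satisfies $\mathbb ES_T^\gamma\le\mathbb EM_T^{-\Gamma}$. Since $\gamma<0$,

$$C_{\rm fit}\ge\frac1\gamma\log\mathbb EM_T^{-\Gamma}=\frac{C^\circ}{1-\gamma}\ge\frac{C(\mathsf E)}{1-\gamma}.$$

For sharpness, take (5) with $\rho=0$. Proposition 6.1 and Lemma D.3 give

$$C_{\rm fit}=-\frac{\log y_\Gamma(T)}{2\gamma},\qquad C^\circ=-\frac{\log y_{\Gamma(1+\Gamma)}(T)}{2\Gamma}.$$

For $w<0$, put $\omega=\sqrt{\mu^2-wv^2}>|\mu|$. Then

$$y_w(T)=e^{\mu T}\Big(\cosh\omega T-\frac\mu\omega\sinh\omega T\Big),$$

so $T^{-1}\log y_w(T)\to\mu+\omega>0$. This proves (6). The right side of (6) tends to $1-\gamma$ as $\mu/v\to\infty$. For each fixed model and horizon, Theorem 5.1 gives $C(\mathsf E_n)\to C^\circ$ with one extra feature.

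**Part 2.** If $\mathbb E[M_TF]\le1$, then $\mathbb E\log(M_TF)\le0$. Thus $V^\circ\le\mathbb E\log(1/M_T)$. The $\mathbb F$-policy $\alpha=0$ has wealth $1/M$ and attains this bound.

**Part 3.** Take (5) with $\rho=\mu=0$, so that $y_w(T)=\cos(\sqrt w\,vT)$ for $w>0$. Choose $T$ with

$$\frac{\pi}{2v\sqrt{\Gamma(1+\Gamma)}}\le T<\frac{\pi}{2v\sqrt\Gamma}.$$

Proposition 6.1 and Lemma D.3 give $C_{\rm fit}<\infty=C^\circ$. Theorem 5.1 finishes the proof. ∎

## E. Extended Results for Theorem 5.4

Put $C^*=\gamma^{-1}\log\mathbb E(S^*_T)^\gamma$. In every perfectly fitted environment, every wealth process satisfies

$$\frac1\gamma\log\mathbb ES_T^\gamma-C^*=\frac1\gamma\log\mathbb E^*\big[(S_T/S^*_T)^\gamma\big]. \tag{8}$$

### E.1. Proof of the Upper Bound

Fix an $\varepsilon$-predictable environment with measure $\mathbb P$, and put $B=W^\perp-\int h\,dt$. Quadratic covariations do not depend on the filtration, so $(W,B)$ is a $\mathbb G$-Brownian motion by Lévy's theorem. Define

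$$K=\int_0^T\nu^\top h\,dt,\qquad\Psi(w)=\log\mathbb E^*e^{wK}.$$

Since $|K|\le\varepsilon N$, for small $\varepsilon$ the function $\Psi$ is finite and smooth on an open interval containing $-1$, $0$ and $\Gamma$.

**A duality bound.** For a $\mathbb G$-policy $\alpha$ with wealth $S$,

$$\mathbb E^*\big[e^{-K}S_T/S^*_T\big]=\mathbb E\,\mathcal E\Big(\int\alpha^\top dW+\int\nu^\top dB\Big)_T\le1.$$

Lemma D.1 and (8) give $C(\mathsf E)-C^*\le\Psi(\Gamma)/\Gamma$. When $h=0$, the right side is zero. Thus $C^*=C_{\rm fit}$ and $\mathrm{Reg}(0)=0$.

**The value of $\Psi(-1)$.** Define $d\mathbb Q=\mathcal E(-\int h^\top dB)_T\,d\mathbb P$. Under $\mathbb Q$, the process $(W,W^\perp)$ is a $\mathbb G$-Brownian motion. In particular $\mathbb Q=\mathbb P$ on $\mathcal F_T$, so $d\mathbb Q^*=L\,d\mathbb Q$ defines a probability measure.

Under $\mathbb Q^*$, the process $W^\perp-\int\nu\,dt$ is a $\mathbb G$-Brownian motion. Since $d\mathbb P/d\mathbb Q=\mathcal E(\int h^\top dW^\perp)_T$ and $h$ is bounded,

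$$\mathbb E^*e^{-K}=\mathbb E_{\mathbb Q^*}\,\mathcal E\Big(\int h^\top(dW^\perp-\nu\,dt)\Big)_T=1.$$

Thus $\Psi(-1)=\Psi(0)=0$.

**The quadratic estimate.** By the mean value theorem for the divided difference at $-1,0,\Gamma$, there is $w$ with $|w|\le a:=\max(1,|\Gamma|)$ such that

$$\frac{\Psi(\Gamma)}\Gamma=\frac{1+\Gamma}2\Psi''(w)\le\frac{1+\Gamma}2\,\frac{\mathbb E^*[K^2e^{wK}]}{\mathbb E^*e^{wK}}\le\frac{\varepsilon^2}{2(1-\gamma)}\,\frac{\mathbb E^*[N^2e^{a\varepsilon N}]}{\mathbb E^*e^{-a\varepsilon N}}.$$

By (F1), the last expression does not depend on the environment. Dominated convergence gives the upper bound. ∎

### E.2. Proof of the Lower Bound

We build a replicable coin toss that slightly tilts the factor noise.

**The environment.** Under $\mathbb Q$, let $(W,W^\perp)$ be a Brownian motion and let $\xi$ be an independent fair sign. Take $Y=(X,\xi)$ and $\mathcal G_t=\mathcal F_t\vee\sigma(\xi)$. Put $d\mathbb Q^*=L\,d\mathbb Q$. Then $W^*=W^1-\int\alpha^{*1}dt$ is a $(\mathbb Q^*,\mathbb G)$-Brownian motion.

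Fix $\tau\in(0,T)$ and set $\varsigma=\xi\,\mathrm{sign}(W^*_\tau)$. Under both $\mathbb Q$ and $\mathbb Q^*$, this is a fair sign independent of $\mathcal F_T$.

Let $\hat\nu=\nu/|\nu|$, with $\hat\nu=0$ where $\nu=0$. Define the $\mathbb F$-adapted process $m$ by $m=0$ on $[0,\tau]$ and

$$dm_t=\varepsilon(1-|m_t|)\,\hat\nu_t^\top dW^\perp_t,\qquad t>\tau.$$

Because $|1-|m||\le|1\pm m|$, each of $1\pm m$ is a stochastic exponential with integrand bounded by $\varepsilon$. Hence $|m|<1$, and

$$1+\varsigma m=\mathcal E\Big(\int h^\top dW^\perp\Big),\qquad h_t=\mathbf 1_{\{t>\tau\}}\,\varepsilon\varsigma\,\frac{1-|m_t|}{1+\varsigma m_t}\,\hat\nu_t,\qquad|h_t|\le\varepsilon.$$

Set $d\mathbb P=(1+\varsigma m_T)\,d\mathbb Q$. Averaging over $\varsigma$ gives (F1). Girsanov's theorem gives (F2) and $\varepsilon$-predictability.

**The policy.** Let $H_t=\mathbb E_{\mathbb Q^*}[\varsigma\mid\mathcal G_t]$. This martingale starts at zero and is a stochastic integral against $W^*$. For $|c|<1$, we can therefore write $1+cH=\mathcal E(\int\eta\,dW^*)$. Since

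$$\mathcal E\Big(\int\alpha^{*\top}dW\Big)\,\mathcal E\Big(\int\eta\,dW^*\Big)=\mathcal E\Big(\int(\alpha^*+\eta e_1)^\top dW\Big),$$

the process $S=S^*(1+cH)$ is a wealth process by (2).

**Its performance.** Put $\bar m=\mathbb E_{\mathbb Q^*}m_T$. Independence of $\varsigma$ and $\mathcal F_T$ gives

$$\mathbb E^*\big[(S_T/S^*_T)^\gamma\big]=\frac{1+\bar m}2(1+c)^\gamma+\frac{1-\bar m}2(1-c)^\gamma. \tag{9}$$

Under $\mathbb Q^*$, the drift of $W^\perp$ is $\nu$, so

$$\bar m=\varepsilon\,\mathbb E_{\mathbb Q^*}\int_\tau^T(1-|m_t|)\,|\nu_t|\,dt.$$

As $\varepsilon\downarrow0$, Doob's inequality gives $\sup_t|m_t|\to0$ in probability under $\mathbb Q$, and hence under $\mathbb Q^*$. By dominated convergence, $\bar m/\varepsilon\to\mathbb E^*\int_\tau^T|\nu_t|dt$.

Choose $c=\bar m/(1-\gamma)$. Then (9) equals $1+\gamma\bar m^2/(2(1-\gamma))+O(\bar m^4)$. By (8),

$$\liminf_{\varepsilon\downarrow0}\frac{\mathrm{Reg}(\varepsilon)}{\varepsilon^2}\ge\frac1{2(1-\gamma)}\Big(\mathbb E^*\int_\tau^T|\nu_t|\,dt\Big)^2.$$

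Letting $\tau\downarrow0$ proves the lower bound.

**The optimality criterion.** If $N$ is not almost surely zero, the lower bound gives a perfectly fitted environment with positive regret. If $N=0$, then $L=M_TS^*_T$, so $S^*_T=M_T^{-1-\Gamma}/\mathbb EM_T^{-\Gamma}$. This claim attains $C^\circ$ by Appendix D.2, and the regret is zero in every perfectly fitted environment. ∎

### E.3. Verification for Kim–Omberg

In (5), suppose the Riccati equation

$$g'+2\mu g+v^2g^2+\Gamma(1+\rho vg)^2=0,\qquad g(T)=0,$$

has a solution on $[0,T]$. Take

$$A^*_t=(1+\Gamma)(1+\rho vg(t))X_t,\qquad\alpha^*_t=A^*_t-X_t,\qquad\nu_t=v\sqrt{1-\rho^2}\,g(t)X_t.$$

Itô's formula gives

$$(S^*_t)^\gamma\exp\Big(\frac12g(t)X_t^2-\frac{v^2}2\int_0^tg(s)\,ds\Big)=\mathcal E\Big(\int\alpha^*dW+\int\nu\,dW^\perp\Big)_t.$$

The right side is a martingale by Beneš's criterion. Evaluating at $T$ gives the identity in Assumption 5.3.

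Under the tilted measure, $X$ solves a linear SDE with bounded deterministic coefficients and is Gaussian. Hence $N$ has all exponential moments. Finally, $g'(T)=-\Gamma\ne0$, so $g$ is nonzero just before $T$, and $N>0$ almost surely. ∎
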